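\documentclass[a4paper,UKenglish]{lipics-v2019}
\newcommand{\VASS}{\mathcal{V}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cl}[1]{\overline{#1}}

\title{Strongest Polynomial Invariants for Affine VASS with Disequality
Tests on Invertibly Updated Counters}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Invariants for Test-Invertible Affine VASS}
\authorrunning{Claude}
\Copyright{Claude}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
We consider vector addition systems with states (VASS) that have any number of
rational counters, affine updates, and polynomial disequality tests. We assume
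that the counters on which the tests depend are updated invertibly. The other
counters may be updated by arbitrary affine maps. Our main result is that the
strongest polynomial invariant of such a system, that is, the Zariski closure
of its reachability set, can be computed with an oracle for the Skolem Problem.
In particular, unboundedness is decidable with this oracle. Both problems are
in fact Turing equivalent to the Skolem Problem, whose decidability has
recently been announced. No oracle is needed if the tested counters have
triangular updates, as in ordinary VASS. The result extends the theorem of
Hrushovski, Ouaknine, Pouly, and Worrell on affine programs without guards.
Without the invertibility assumption the invariant is not computable.
\end{abstract}

\section{Introduction}
This paper is about computing all polynomial equations that hold among the
counters of a machine with disequality tests. Together these equations form the
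\emph{strongest polynomial invariant} of the machine. They determine, among
other things, whether the set of reachable configurations is finite and which
counters take finitely many values. We show that the invariant is computable,
given an oracle for the Skolem Problem, when all updates are affine and the
counters that influence the tests are updated invertibly. We call such machines
\emph{test-invertible}.

Our starting point is the work of Almagor, Cohen, P\'erez, Shirmohammadi, and
Worrell~\cite{ACPSW}, which asks in effect how much weaker disequality tests
are than equality tests. They decide unboundedness in polynomial time for one
counter with additive updates. Their argument rests on \emph{unbounded chains},
in which a fixed cycle can be repeated forever without meeting a guard. With
one counter, every cycle of positive weight has this property above the largest
guard. Chistikov, Leroux, Sinclair-Banks, and Waldburger~\cite{CLSW} later used
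chains to build invariants for the same model. With several counters a test
forbids a whole hypersurface, which a run may approach again and again, and it
is no longer clear that any cycle can be repeated forever.

Disequality tests also have a history in program analysis. Karr~\cite{Karr}
computes all affine equations that hold in an affine program without guards.
M\"uller-Olm and Seidl~\cite{MOS} allow disequality guards and polynomial
updates, and compute all valid polynomial equations up to a given degree.
Hrushovski, Ouaknine, Pouly, and Worrell~\cite{HOPW18}, building on~\cite{DJK},
remove the degree bound for affine programs, but allow no guards. Ait El
Manssour, Naraghi, Shirmohammadi, and Worrell~\cite{ANSW} extend this to
programs whose control flow is given by a 1-VASS. We are not aware of an earlier
method that handles polynomial disequality guards without a degree bound. The
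guards cannot simply be dropped. The loop $(y,z)\mapsto(2y,z+1)$, started at
$(1,0)$, reaches eleven points under the guard $y\neq1024$, whereas under the
guard $y\neq1000$ it satisfies no nontrivial polynomial equation.

Our main result, Theorem~\ref{thm:main}, states that for test-invertible
machines both computing the invariant and deciding unboundedness are Turing
equivalent to the Skolem Problem. That problem asks whether a linear recurrence
sequence has a zero. It is also known to reduce to computing invariants of
polynomial loops~\cite{MMK}. Two recent preprints~\cite{Sk1,Sk2} announce that
it is decidable, and either would make our algorithm unconditional. We do not
rely on them. When the tested counters have triangular updates, we need no
oracle. Test-invertible machines include all affine programs without guards.
They also include VASS of any dimension with disequality tests, extended with
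untested affine counters.

The three obvious extensions of the model all make the invariant uncomputable.
Equality tests give two-counter machines. Singular updates of tested counters
give VASS with resets, for which boundedness is undecidable~\cite{DFS}.
Polynomial updates lead to uncomputability even without tests~\cite{HOPW23}.

The algorithm is a forward exploration in the style of Karp and
Miller~\cite{KM,FG}, with irreducible varieties in place of $\omega$-markings
and with~\cite{HOPW18} as a subroutine. The difficulty is to prove that it
stops. A cycle that has been taken once may be blocked later, so the cycle to be
accelerated cannot be read off the current branch. We construct a different
cycle that is never blocked, and we show that accelerating it eventually
recovers the branch we left. The construction separates the guards into finitely
many \emph{walls}, which behave like tests on an additive counter, and a sparse
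remainder, which a random path avoids. It is used only in the analysis and gives
no bound on the running time.

\section{Definitions}\label{sec:def}
Vectors are rows. The words closed, dense, and irreducible refer to the Zariski
topology over $\Qbar$, and $\cl{X}$ is the closure of $X$. If $X$ consists of
rational points, then each irreducible component of $\cl X$ is defined over
$\QQ$ and its rational points are dense in it. The rational points of any closed
set are the rational zeros of a single rational polynomial (take a sum of
squares). We use standard facts on linear algebraic groups~\cite{Borel},
including that a closed subsemigroup of $\GL_r$ is a group. ``Almost all'' means
all but finitely many.

\subparagraph*{Affine VASS with Disequality Tests.}
An \emph{affine VASS with disequality tests}, or \emph{system}, is a pair
$\VASS=(Q,\Delta)$ of finite sets of \emph{states} and \emph{transitions}. A
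transition is a tuple $t=(q,P_t,f_t,q')$, where $q,q'\in Q$, the \emph{test}
$P_t$ is a rational polynomial in $d$ variables, and $f_t:\QQ^d\to\QQ^d$ is
affine. It leads from the \emph{configuration} $(q,x)$ to $(q',f_t(x))$,
provided that $P_t(x)\neq0$. Products and sums of squares express conjunctions
and disjunctions of tests.

The system is \emph{test-invertible} if the counters can be split as $x=(y,z)$
so that every test depends only on $y$, and every update replaces $y$ by an
invertible affine function of $y$. The new value of $z$ may be any affine
function of $(y,z)$. We call $y$ the \emph{tested counters}. After adding a
tested counter with constant value $1$, we may assume that $f_t(x)=xM_t$ is
linear. It acts on the $r$ tested counters by a block $A_t\in\GL_r(\QQ)$ of
$M_t$.

For a path $\pi$, that is, a sequence of consecutive transitions, let $M_\pi$
and $A_\pi$ be the corresponding products. Let $P_\pi(y)$ be the product of the
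tests along $\pi$, written in terms of the starting values. Thus $\pi$ can be
taken exactly when $P_\pi(y)\ne0$.

\begin{example}
A VASS with counters over $\NN$ is test-invertible. To subtract $w$ from a
counter $y_i$, we test that $y_i(y_i-1)\cdots(y_i-w+1)\neq0$. Further factors
express the guards of~\cite{ACPSW}. Untested counters can record the product of
arbitrary rational matrices that label the transitions.
\end{example}

\subparagraph*{The Invariant and Unboundedness Problems.}
Fix an initial configuration. Let $\Inv_q$ be the closure of the set of $x$ such
that $(q,x)$ is reachable. The \emph{Invariant Problem} is to compute generators
of the ideal of $\Inv_q$ for every $q$. The \emph{Unboundedness Problem} asks
whether infinitely many configurations are reachable. The \emph{Skolem Problem}
asks whether a given rational linear recurrence sequence (LRS) has a zero term.

\begin{lemma}\label{lem:hard}
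For test-invertible systems, the Skolem Problem reduces to the Unboundedness
Problem, which reduces to the Invariant Problem.
\end{lemma}
\begin{proof}
After checking finitely many initial terms, we may assume that the LRS has an
invertible companion matrix. Take one loop that tests that the current term is
nonzero, applies this matrix, and increments a step counter. The system is
unbounded exactly when the LRS has no zero. For the second reduction, a set is
finite exactly when its closure is.
\end{proof}

\section{Invariants for Test-Invertible Systems}\label{sec:inv}
We first state the result that supplies unbounded chains. A \emph{guarded
alphabet} is a countable set $J$ with the following data.
\begin{itemize}
\item Matrices $g_j\in\GL_r(\ZZ[1/\nu])$ for $j\in J$, where $\nu\geq1$ is a
fixed integer. We write $\Lambda$ for the group they generate and require its
closure $G$ in $\GL_r$ to be connected.
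\item Proper closed subsets $Y_j$ of $G$ for $j\in J$.
\end{itemize}
The \emph{value} of a word $w=j_1\cdots j_n$ is $[w]=g_{j_1}\cdots g_{j_n}$. A
finite or infinite word $j_1j_2\cdots$ is \emph{valid} if
$[j_1\cdots j_{i-1}]\notin Y_{j_i}$ for every $i$.

\begin{proposition}\label{prop:chain}
Suppose that the values of valid words are dense in $G$, and let $G_0$ be a
proper closed subgroup of $G$. Then there are words $u$ and $b$ such that
\begin{enumerate}
\item $ub^\omega$ is valid,
\item no positive power of $[u][b][u]^{-1}$ lies in $G_0$, and
\item the values of the valid words with prefix $u$ are dense in $G$.
\end{enumerate}
\end{proposition}

We prove this in Section~\ref{sec:chain}. For the rest of the present section,
fix a test-invertible system and an initial configuration.
Section~\ref{sub:cells} describes how to enumerate subsets of $\Inv$.
Sections~\ref{sub:path} and~\ref{sub:complete} show that finitely many of them
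exhaust it.

\subsection{Cells and Shadows}\label{sub:cells}
A family $I=(I_q)_{q\in Q}$ of closed sets is \emph{inductive} if, for every
transition $t$ from $q$ to $q'$ and every $x\in I_q$ with $P_t(x)\neq0$, we have
$xM_t\in I_{q'}$. The reachable points that pass a test are dense among the
points of $\Inv$ that pass it. Hence $\Inv$ is the least inductive family
containing the initial configuration.

A \emph{cell} is a pair $(q,X)$, where $X\subseteq\Qbar^d$ is an irreducible
closed set whose rational points are dense in it. We often omit $q$. The
\emph{shadow} of the cell is $(q,S)$, where $S$ is the closure of the projection
of $X$ to the tested counters.

The \emph{shadow graph} has as vertices all pairs $(q,S)$ with
$S\subseteq\Qbar^r$ irreducible and closed. A transition $t$ from $q$ to $q'$
labels an edge from $(q,S)$ to $(q',SA_t)$ if $P_t$ does not vanish identically
on $S$. This graph is finitely branching, and its edges preserve dimension
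because $A_t$ is invertible. By irreducibility, a path $\pi$ labels a walk from
$(q,S)$ exactly when $P_\pi$ does not vanish identically on $S$. We then call
$\pi$ \emph{enabled} at $(q,S)$ and at every cell $X$ with this shadow. An
enabled path can be taken from a dense open subset of $X$. So, for inductive
$I$,
\begin{equation}\label{eq:post}
X\subseteq I \text{ and $\pi$ is enabled at $X$}\quad\Longrightarrow\quad
XM_\pi\subseteq I .
\end{equation}

A set $L$ of paths is \emph{admissible} at $X$ if it is one of the following:
\begin{enumerate}
\item a single path enabled at $X$;
\item the set of labels of all walks, within a finite subgraph of the shadow
graph, from the shadow of $X$ to a given vertex;
\item the set $\{\beta^n:n\in\NN\}$, where $\beta$ is a cycle all of whose
powers are enabled at $X$.
\end{enumerate}
The \emph{derivable} cells are defined inductively. The initial configuration is
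derivable. If $X$ is derivable, $L$ is admissible at $X$, and $\cZ$ is an
irreducible component of $\cl{\{M_\pi:\pi\in L\}}$, then $\cl{X\cZ}$ is
derivable, at the state where the paths of $L$ end.

\begin{lemma}\label{lem:enum}
Every derivable cell is contained in $\Inv$. The derivable cells can be
enumerated with an oracle for the Skolem Problem, and without an oracle if all
$A_t$ are upper triangular.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:post}. Admissible sets are regular. The
main theorem of~\cite{HOPW18} computes the closure of the reachability set of
any affine program without guards. Applied to a program that stores a matrix
product, it computes $\cl{\{M_\pi:\pi\in L\}}$ for regular $L$. Components,
closures of images, and edges of the shadow graph are computable with Gr\"obner
bases.

It remains to recognise the third kind of admissible set. Let $S$ be the shadow
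of $X$. The coefficients of the polynomial $y\mapsto P_\beta(yA_\beta^n)$ are
LRS in $n$. So are the coefficients of its normal form modulo the ideal of $S$,
and so is the sum of their squares. All powers of $\beta$ are enabled exactly
when this last LRS has no zero. In the triangular case its characteristic roots
are rational. On each parity class of $n$ it is then eventually zero or has a
single dominant root, which gives a computable bound on its first zero.
\end{proof}

A set of configurations is \emph{covered} if it is contained in an inductive
family that is a finite union of derivable cells. Finite unions and closures of
covered sets are covered. Our aim is to show that every derivable cell is
covered.

\subsection{An Infinite Path of Uncovered Cells}\label{sub:path}
The untested counters may change in infinitely many ways while the shadow stays
in a finite set. The next lemma removes this behaviour. Passing to factors of
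constant rank is a familiar device for matrix
semigroups~\cite{Reutenauer,HOPW18}.

\begin{lemma}\label{lem:path}
Suppose that some derivable cell with a shadow of dimension $k$ is not covered.
Then there are a derivable cell $(q,X)$ with a shadow of dimension $k$ and
cycles $\pi_1,\pi_2,\ldots$ on $q$ such that
\begin{enumerate}
\item every path $\pi_1\cdots\pi_n$ is enabled at $X$,
\item all matrices $M_{\pi_i\cdots\pi_j}$ with $i\le j$ have the same rank, and
\item the cells $W_n=\cl{XM_{\pi_1\cdots\pi_n}}$, for $n\geq1$, are not covered
and have distinct shadows.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_0$ be the given cell. We construct uncovered derivable cells $X_n$ whose
shadows are at distance exactly $n$ from that of $X_0$ in the shadow graph.

Given $X_n$, take the finite subgraph formed by the vertices at distance at most
$n$, their outgoing edges, and the targets of these edges. Consider the finitely
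many cells derived from $X_n$ in one step with this subgraph, over all choices
of the last vertex. Call such a cell \emph{inner} if its shadow is at distance
at most $n$, and \emph{outer} otherwise. The inner cells together contain $X_n$.
Every successor of a point of an inner cell lies in an inner or outer cell. If
all outer cells were covered, their covers and the inner cells would therefore
form an inductive family containing $X_n$. So some outer cell $X_{n+1}$ is not
covered.

Thus $X_{n}=\cl{X_{n-1}\cZ_{n}}$, where $\cZ_n$ is irreducible and is the
closure of the matrices of a set $L_n$ of paths leading from the shadow of
$X_{n-1}$ to that of $X_n$. These properties survive passing to a subsequence of
the $X_n$, if we concatenate the sets $L_n$ in between. The maximal rank on
$\cZ_i\cdots\cZ_j$ is nonincreasing in $j$ and nondecreasing in $i$. We may
therefore assume that it equals a constant $\rho$ for all $i\le j$, and that all
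$X_n$ have the same state $q$. Note that if $z\in\cZ_n$ and $z'\in\cZ_{n+1}$
have a product of rank $\rho$, then $z'$ maps the row space of $z$ bijectively
onto that of $z'$.

Let $e_n$ be the maximum of $\dim\cl{X_nz}$ over $z\in\cZ_{n+1}$. This dimension
is the largest rank of $z$ on a tangent space at a smooth point of $X_n$, so the
maximum is attained on a nonempty open set. Choose $z$ in this set and
$z'\in\cZ_{n+2}$ with $zz'$ of rank $\rho$. Then
$e_{n+1}\ge\dim\cl{X_nzz'}=e_n$. After discarding finitely many terms we may
assume that $e_n=e$ is constant. Put $X=X_0$.

Choose $\pi_n\in L_n$ successively so that $z_n=M_{\pi_n}$ satisfies the
following. We require $\dim\cl{Xz_1}=e$ if $n=1$, and that $z_{n-1}z_n$ have
rank $\rho$ if $n>1$. We also require that $z_nz'$ have rank $\rho$ for some
$z'\in\cZ_{n+1}$. These are nonempty open conditions on the irreducible set
$\cZ_n$, so the choice is possible. Items~1 and~2 follow. Moreover
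$W_n\subseteq X_n$ has dimension $e$ and has the same shadow as $X_n$.

For $z'$ in a dense open subset of $\cZ_{n+1}$ we have
$\dim\cl{W_nz'}=e\geq\dim\cl{X_nz'}$, and hence $\cl{W_nz'}=\cl{X_nz'}$. It
follows that $X_{n+1}=\cl{W_n\cZ_{n+1}}$. If $W_n$ were covered, then
by~\eqref{eq:post} so would be $X_{n+1}$. This proves Item~3.
\end{proof}

\subsection{Computing the Invariant}\label{sub:complete}
\begin{proposition}\label{prop:covered}
Every derivable cell is covered.
\end{proposition}
\begin{proof}
Suppose not, and apply Lemma~\ref{lem:path} with $k$ as large as possible. Write
$B_j=M_{\pi_1\cdots\pi_j}$, let $\rho$ be the common rank, and let $S_j$ be the
shadow of $W_j$.

Choose an infinite set of indices for which the closure of $\{B_j\}$ is minimal,
and renumber these indices $1,2,\ldots$. Every infinite subfamily of the $B_j$
is dense in this closure. Hence the closure is irreducible, and
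\begin{equation}\label{eq:open}
\text{an open condition that holds for $B_1$ holds for almost all $B_j$.}
\end{equation}
Let $\pi_{ij}$ be the part of the path between the new indices $i$ and $j$. Put
\[
\sigma=\pi_{12},\qquad \gamma_j=\pi_{2j}\,\sigma,\qquad g_j=A_{\gamma_j}
\qquad(j>2),
\]
so that $\pi_{1j}\sigma=\sigma\gamma_j$. For a word $w=j_1\cdots j_n$ write
$\gamma_w=\gamma_{j_1}\cdots\gamma_{j_n}$. Call $w$ valid if $\gamma_w$ is
enabled at $S_2$, or equivalently, if $\sigma\gamma_w$ is enabled at $S_1$. In
that case~\eqref{eq:open} shows that $\sigma\gamma_w$ is enabled at almost all
$S_j$. Then $\pi_{1j}\sigma\gamma_w=\sigma\gamma_{jw}$ is enabled at $S_1$. Thus
\begin{equation}\label{eq:prepend}
\text{if $w$ is valid, then $jw$ is valid for almost all $j$.}
\end{equation}

Let $U$ be the row space of $B_2=B_1M_\sigma$. It contains $W_2$ and equals the
row space of $M_\sigma$, so $M_{\gamma_j}$ maps $U$ into $U$.
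By~\eqref{eq:open}, the matrix $B_2M_{\gamma_j}=B_jM_\sigma$ has rank $\rho$ for
almost all $j$, and then $M_{\gamma_j}$ is invertible on $U$. Let $J$ consist of
those $j$ with this property for which the one-letter word $j$ is valid. It
contains almost all indices.

\emph{The set $J$ is a guarded alphabet.} We have
$g_j=A_\sigma^{-1}A_{\pi_{1j}}A_\sigma$. This is a linear function of $B_j$ whose
value at $B_1$ is the identity. So the closure of $\{g_j:j\in J\}$ is
irreducible and contains the identity, and the group $G$ is connected. Let $Y_j$
be the set of $g\in G$ such that $P_{\gamma_j}$ vanishes on $S_2g$. It is closed
and omits the identity. The two notions of validity agree.

Let $R$ be the closure of the set of values of valid words over $J$. Every
infinite subfamily of the $g_j$ is dense in the whole family,
so~\eqref{eq:prepend} gives $g_jR\subseteq R$ for all $j\in J$. Since $R$
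contains the identity, $R=G$. The sets $S_2g_j=S_jA_\sigma$ are distinct, so the
stabiliser $G_0$ of $S_2$ is a proper closed subgroup of $G$. Let $u$ and $b$ be
given by Proposition~\ref{prop:chain}.

\emph{The cell $W'=\cl{W_2M_{\gamma_u}}$ is covered.} It is derivable. By Item~1
of the proposition, the powers of $\beta=\gamma_b$ form an admissible set at
$W'$. By Item~2, the shadows $S_2[u][b]^n$ are distinct. For some $n_0$, every
$M_\beta^n$ with $n\geq n_0$ lies in a component $\cZ$ of
$\cl{\{M_\beta^n:n\in\NN\}}$ that contains infinitely many powers. For such a
component, the shadow of $\cl{W'\cZ}$ contains infinitely many irreducible
closed sets of dimension $k$. It therefore has larger dimension, and
$\cl{W'\cZ}$ is covered by the choice of $k$. Hence the closure of
$\bigcup_{n\geq n_0}W'M_\beta^n$ is covered. It contains $W'$, because $M_\beta$
is invertible on $U$ and a closed subsemigroup of $\GL(U)$ contains the
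identity.

\emph{The cell $W_2$ is covered.} Write $\tilde w\in\GL(U)$ for the restriction
of $M_{\gamma_w}$ to $U$. Let $\tilde G$ be the closure of the set of all
$\tilde w$, which is a group. Since $U$ projects onto the space of tested
counters, $\tilde w\mapsto[w]$ extends to a morphism $\tilde G\to G$. Let
$\tilde R\subseteq\tilde G$ be the closure of the set of $\tilde w$ for valid
$w$ with prefix $u$. By~\eqref{eq:post}, a cover of $W'$ contains $W_2\tilde R$.

By Item~3, some irreducible component $\tilde R_0$ of $\tilde R$ has dense image
in $G$. Fix any word $v$. If $w$ is valid, then so is $wv$, unless $[w]$ lies in
a certain proper closed subset of $G$ depending on $v$. Hence
$\tilde R_0\tilde v\subseteq\tilde R$. As the $\tilde v$ are dense in the group
$\tilde G$, we obtain $\tilde R=\tilde G$. So $\tilde R$ contains the identity
and $W_2$ is covered, contrary to Lemma~\ref{lem:path}.
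\end{proof}

The algorithm enumerates derivable cells, starting with the initial
configuration, until their union is inductive. Inductiveness is a first-order
property over $\Qbar$ and so is decidable. When the algorithm stops, the union
equals $\Inv$, by Lemma~\ref{lem:enum} and the minimality of $\Inv$. By
Proposition~\ref{prop:covered}, finitely many derivable cells form an inductive
family containing the initial configuration. Once they have been enumerated, the
union is $\Inv$ and the algorithm stops. Together with Lemma~\ref{lem:hard},
this proves our main result.

\begin{theorem}\label{thm:main}
For test-invertible affine VASS with disequality tests, the Invariant Problem
and the Unboundedness Problem are Turing equivalent to the Skolem Problem. If
the updates of the tested counters are all upper triangular, then both problems
can be solved without an oracle.
\end{theorem}

\section{Unbounded Chains in Matrix Groups}\label{sec:chain}
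In this section we prove Proposition~\ref{prop:chain}. Fix a guarded alphabet
and a subgroup $G_0$ as in its statement, and put $D=\dim G\geq1$. We define
walls in Section~\ref{sub:walls}. In Section~\ref{sub:count} we show that the
other forbidden points are sparse, and in Section~\ref{sub:escape} we construct
an ultimately periodic word that avoids them. Section~\ref{sub:steer} shows how
to keep away from the walls.

\subsection{Walls}\label{sub:walls}
The \emph{rank} of an abelian group is the dimension of its tensor product with
$\QQ$. Over $\Qbar$ we have $G/[G,G]\cong\mathbb{G}_a^m\times\mathbb{G}_m^{m'}$,
and the additive coordinates can be chosen rational on $\Lambda$. A
multiplicative character of $G$ and its inverse are regular functions. As
$\Lambda\subseteq\GL_r(\ZZ[1/\nu])$, the character maps $\Lambda$ into a group of
$S$-units of a number field, and such a group is finitely generated. Hence the
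image of $\Lambda$ in any commutative algebraic quotient of $G$ has finite rank
and finite torsion.

Let $V$ be the finite-dimensional $\QQ$-vector space of homomorphisms
$\Lambda\to(\QQ,+)$ that vanish on $\Lambda\cap[G,G]$. Its elements play the
part of additive counters. A subgroup $\Gamma\le\Lambda$ is \emph{full} if it is
dense in $G$ and no nonzero $\varphi\in V$ vanishes on it. The second condition
says that every element of $\Lambda$ has a positive power in $\Gamma[G,G]$.
Subgroups of finite index in a full subgroup are full, since $G$ is connected.

\begin{lemma}\label{lem:full}
Finitely many of the $g_j$ generate a full subgroup.
\end{lemma}

A closed connected subgroup $N\supseteq[G,G]$ is a \emph{wall group} if the
image of $\Lambda$ in $G/N$ has rank at most one. Let $Y$ be a proper closed
subset of $G$. A point $z\in\Lambda$ is a \emph{wall point} of $Y$ if
$zN\subseteq Y$ for some wall group $N$. We write $Y^\flat$ for the set of all
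other points of $Y\cap\Lambda$. Wall groups are normal, so
$(gYh)^\flat=gY^\flat h$ for $g,h\in\Lambda$.

\begin{lemma}\label{lem:walls}
For every proper closed $Y\subseteq G$ there are finitely many pairs
$(\varphi,c)\in V\times\QQ$, each with $\ker\varphi$ not dense in $G$, such that
every wall point $z$ of $Y$ satisfies $\varphi(z)=c$ for one of them.
\end{lemma}

We call these pairs the \emph{walls} of $Y$. The two lemmas are proved in
Appendices~\ref{apx:full} and~\ref{apx:walls}.

\begin{example}
Let $\Lambda=\ZZ^2$ act by translations, and let $Y$ be the union of the line
$y_1=5$ and the parabola $y_2=y_1^2$. The wall points are the integer points on
the line. The parabola blocks the cycle $(0,1)$ from every integer point below
it, but it meets few of the rays in other directions. For $\Lambda=2^{\ZZ}$ in
$\mathbb{G}_m$, the set $Y=\{1024\}$ has the wall $(\log_2,10)$.
\end{example}

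\subsection{Counting Forbidden Points}\label{sub:count}
Let $p$ be an odd prime. A rational matrix is \emph{$p$-small} if it has
$p$-integral entries and is congruent to the identity modulo $p$. The $p$-small
matrices of a given size form a group. Let $\cF(K,R)$ be the class of functions
\[
F:\ZZ^K\to\QQ,\qquad F(n)=\lambda(B_1^{n_1}\cdots B_K^{n_K}),
\]
where the $B_i$ are commuting $p$-small $R\times R$ matrices and $\lambda$ is any
rational linear form. Composing $F$ with an affine map $\ZZ^{K'}\to\ZZ^K$ gives
a function in $\cF(K',R)$. A \emph{hyperplane} is the set of integer solutions
of a nontrivial rational linear equation, if this set is nonempty. The next
lemma is proved in Appendix~\ref{apx:zeros}.

\begin{lemma}\label{lem:zeros}
There are $c,\delta>0$, depending only on $p,K,R$, such that for every nonzero
$F\in\cF(K,R)$ and every $M\geq1$:
\begin{enumerate}
\item $F$ has at most $cM^{K-1}$ zeros in $[0,M]^K$;
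\item all but at most $cM^{K-1-\delta}$ of these lie on hyperplanes on which $F$
vanishes.
\end{enumerate}
\end{lemma}

For $p$-small $h_1,\ldots,h_K\in\Lambda$, which need not commute, put
$\Phi(n)=h_1^{n_1}\cdots h_K^{n_K}$. Let $f$ be a rational polynomial of degree
$e$ in the matrix entries, and let $x\in\Lambda$. Then $f(x\Phi(n))$ is a linear
function of $\bigotimes_i\bigl((1\oplus h_i)^{\otimes e}\bigr)^{n_i}$. It
therefore belongs to $\cF(K,R)$ for an $R$ independent of $x$. By Item~1, for any
coset $\Pi$ of a subgroup of $\ZZ^K$, the preimage under $\Phi$ of a closed set
either contains $\Pi$ or has density zero in $\Pi$. This gives:
\begin{description}
\item[(Z)] The set $\cl{\Phi(\Pi)}$ is irreducible. It is unchanged if $\Pi$ is
replaced by a coset of finite index in $\Pi$. In particular
$\cl{\langle h^n\rangle}=\cl{\langle h\rangle}$ for $p$-small $h$ and $n\neq0$.
\end{description}

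Until the end of Section~\ref{sub:escape}, fix nonempty words $a_1,\ldots,a_k$
whose values are $p$-small and generate a full subgroup $\Gamma$. Their indices
are read modulo $k$. A \emph{round} is a list of $k$ consecutive terms of the
periodic sequence $[a_1],[a_2],\ldots$. If $h_1,\ldots,h_K$ contains $D$
consecutive rounds, then $\Phi$ has dense image. Indeed, the closures obtained
from $0,1,2,\ldots$ rounds are irreducible and increasing. As soon as two of
them agree, they are stable under $\Gamma$ and equal $G$. Put $K_0=kD(2D+1)$.

\begin{lemma}\label{lem:key}
Let $K\geq K_0$, and let $h_1,\ldots,h_K\in\Gamma$ begin with $K_0$ consecutive
terms of $[a_1],[a_2],\ldots$. For every proper closed $Y\subseteq G$ there are
$c,\delta>0$ such that, for all $x\in\Lambda$ and $M\geq1$,
\[
\#\{n\in\ZZ^K\cap[0,M]^K: x\Phi(n)\in Y^\flat\}\le cM^{K-1-\delta}.
\]
\end{lemma}
\begin{proof}
Take a rational polynomial $f$ whose rational zeros in $G$ are the rational
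points of $Y$. The function $f(x\Phi(n))$ is nonzero, since $\Phi$ has dense
image. By Lemma~\ref{lem:zeros} it suffices to show the following. If
$x\Phi(\Pi)\subseteq Y$ for a hyperplane $\Pi$, and $n^0\in\Pi$, then
$x\Phi(n^0)$ is a wall point. Write $\Pi$ as $\sum_ic_i(n_i-n_i^0)=0$ with
$c_i\in\ZZ$.

Split the first $K_0$ indices into $D$ intervals $I_1,\ldots,I_D$ of $2D+1$
rounds each. For an interval $I$, let $\Phi_I$ be the corresponding partial
product. Put
\[
X_t=\Bigl\{\Phi_{I_t}(n):\sum_{i\in I_t}c_i(n_i-n^0_i)=0\Bigr\},\qquad
Z_t=\cl{X_1\cdots X_t},\qquad Z_0=\{1\}.
\]
Each $Z_t$ is irreducible by~(Z), and a two-sided translate of it lies in $Y$.
The dimensions of $Z_0,\ldots,Z_D$ are thus nondecreasing and less than $D$, so
$\dim Z_{t-1}=\dim Z_t$ for some $t$. Then $Z_{t-1}g=Z_t$ for every $g\in X_t$.
Hence $X_tX_t^{-1}$ lies in the closed subgroup $T=\{g\in G:Z_{t-1}g=Z_{t-1}\}$.
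Let $N$ be the intersection of all conjugates of $T$.

Split $I_t$ into intervals $I',I'',I'''$ of $D$, $1$, and $D$ rounds. As $X_t$
is not dense, $c_j\neq0$ for some $j\in I'''$. We may change the coordinates of
$n^0$ in $I'$ by arbitrary multiples of $c_j$ and compensate in coordinate $j$.
By~(Z), the resulting values $\alpha$ of $\Phi_{I'}$ are dense in $G$. For each
such $\alpha$ and each $m\in\ZZ^{I''}$ with $\sum c_im_i=0$, we have
\[
\alpha\,\Phi_{I''}(n^0+m)\,\Phi_{I''}(n^0)^{-1}\alpha^{-1}\in
X_tX_t^{-1}\subseteq T .
\]
By density this element lies in $T$ for all $\alpha\in G$. So
$\Phi_{I''}(n^0+m)\equiv\Phi_{I''}(n^0)$ modulo $N$.

Taking $m$ to be a unit vector shows that $h_i\in N$ whenever $i\in I''$ and
$c_i=0$. If $i<i'$ are consecutive among the remaining indices of $I''$, then
taking $m_i=c_{i'}$ and $m_{i'}=-c_i$ gives $h_i^{c_{i'}}\equiv h_{i'}^{c_i}$.
By~(Z), these remaining $h_i$ all generate the same closed subgroup of $G/N$.
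Since $I''$ lists all generators of $\Gamma$, the group $G/N$ is commutative and
the image of $\Gamma$ in it has rank at most one. By fullness, so has the image
of $\Lambda$. Thus the identity component of $N$ is a wall group.

Finally write $\Phi(n^0)=gg'$, where $g\in Z_{t-1}$ is the product over
$I_1,\ldots,I_{t-1}$. Then $x\Phi(n^0)N=xgNg'\subseteq xZ_{t-1}g'\subseteq Y$.
\end{proof}

\subsection{Reaching an Unbounded Chain}\label{sub:escape}
Let $Y$ be the zero set in $G$ of a rational polynomial that does not vanish
identically on $G$. A finite or infinite word is \emph{safe from} $x\in\Lambda$
if $x[v]\notin Y$ for each of its finite prefixes $v$. Prefixes are always taken
over the alphabet $J$, so they may end inside a word $a_i$.

Choose independent integers $n_t$ uniformly from $[2^t,2^{t+1})$, and define
random words
\[
w_t=a_1^{n_1}a_2^{n_2}\cdots a_t^{n_t}.
\]
The length of $w_t$ is $O(2^t)$.

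\begin{lemma}\label{lem:random}
\begin{enumerate}
\item For every proper closed $E\subseteq G$, the probability that $x[w_t]\in E$
is $O(2^{-t})$, uniformly in $x\in\Lambda$.
\item There is a proper closed $Z\subseteq G$ such that for every
$x\in\Lambda\setminus Z$, with probability at least $3/4$, no prefix $v$ of any
$w_t$ satisfies $x[v]\in Y^\flat$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, condition on all exponents but the last $K_0$. Each value of the
last $K_0$ exponents has probability $O(2^{-tK_0})$. By Lemma~\ref{lem:zeros},
only $O(2^{t(K_0-1)})$ values lead into $E$.

For Item~2, consider the prefixes $w_{t-1}a_t^nv$ with $n\le2^{t+1}$ and $v$ a
prefix of $a_t$, where $t>K_0$. Condition on the exponents before $n_{t-K_0}$.
Apply Lemma~\ref{lem:key} with $K=K_0+1$ to each set $Y[v]^{-1}$. Only
$O(2^{t(K_0-\delta)})$ tuples $(n_{t-K_0},\ldots,n_{t-1},n)$ lead into
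$Y^\flat$. So the probability that one of these prefixes does so is
$O(2^{-\delta t})$, uniformly in $x$. Choose $t_0\geq K_0$ such that these bounds
sum to at most $1/4$ over $t>t_0$. Let $Z$ be the union of the sets $Y[v]^{-1}$,
where $v$ ranges over the finitely many possible prefixes of $w_{t_0}$.
\end{proof}

For a prefix $v$ of a word $b$, write $b_v=[v]^{-1}[b][v]$. This is the value of
a cyclic rotation of $b$, and $[b^nv]=[v]b_v^n$.

\begin{lemma}\label{lem:rotate}
For every proper closed $E\subseteq G$ there is $b\in\{a_1,\ldots,a_k\}^+$ such
that $b_v\notin E$ for all prefixes $v$ of $b$.
\end{lemma}
\begin{proof}
Consider $b=a_1^{m_1}\cdots a_{K_0}^{m_{K_0}}$ for the $M^{K_0}$ tuples $m$ in
$[1,M]^{K_0}$. Every rotation has the form
\[
[v']^{-1}\,[a_t^{i}\,a_{t+1}^{m_{t+1}}\cdots a_{K_0}^{m_{K_0}}\,
a_1^{m_1}\cdots a_{t-1}^{m_{t-1}}\,a_t^{i'}]\,[v'],
\]
where $i+i'=m_t$ and $v'$ is a prefix of $a_t$. The $K_0+1$ exponents determine
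$m$. By Lemma~\ref{lem:key}, only $O(M^{K_0-\delta})$ tuples $m$ give a rotation
in $E^\flat$. If some rotation is a wall point of $E$, then $\varphi([b])=c$ for
a wall $(\varphi,c)$ of $E$. By fullness this is a nontrivial linear equation in
$m$, with $O(M^{K_0-1})$ solutions. For large $M$ some tuple remains.
\end{proof}

To control all powers of $b$ we use the following consequence of the Subspace
Theorem, due in this form to Kulkarni, Mavraki, and
Nguyen~\cite[Proposition~2.2]{KMN}. Let $\lambda_1,\ldots,\lambda_l$ be nonzero
elements of a number field $\mathbb{K}$, no two having a root of unity as their
ratio. For every function $\theta(n)=o(n)$, the equation
$\sum_ic_i\lambda_i^n=0$ has finitely many solutions with $n\in\NN$ and with all
$c_i\in\mathbb{K}^*$ of logarithmic height less than $\theta(n)$. Applying this
to subsums gives:
\begin{description}
\item[(S)] There is $\varepsilon>0$ such that, if $n\geq1/\varepsilon$ and
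$\sum_ic_i\lambda_i^n=0$ with all $c_i\in\mathbb{K}$ of logarithmic height at
most $\varepsilon n$, then all $c_i$ are zero.
\end{description}
Indeed, counterexamples for $\varepsilon\to0$ would have heights $o(n)$.

\begin{lemma}\label{lem:escape}
Let $x\in\Lambda\setminus Z$. Suppose that $x[v]$ is not a wall point of $Y$ for
any prefix $v$ of a word in $\{a_1,\ldots,a_k\}^*$. Then there are
$u,b\in\{a_1,\ldots,a_k\}^+$ such that $ub^\omega$ is safe from $x$, and such
that $y=x[u]$ satisfies $y\notin Z$ and $y[b]y^{-1}\notin G_0$.
\end{lemma}
\begin{proof}
Let $T$ be the subgroup generated by all tori of $G$. It is closed, normal, and
defined over $\QQ$, and $G/T$ is unipotent. We identify $G/T$ with its Lie
algebra through the exponential map. It is then an affine space with a rational
polynomial group law, in which the $n$-th power of $B$ is $nB$. Write $\bar g$
for the image of $g\in G$.

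The irreducible components $H$ of $Y$ have dimension $D-1$. Call $H$
\emph{exponential} if $HT\neq H$. The union of the other components is defined
over $\QQ$ and is a finite union of sets $H_f=\{g:f(\bar g)=0\}$, with $f$
irreducible over $\QQ$.

\emph{Choice of $b$.} For exponential $H$, let $E_H$ be the closure of the set
of $g$ whose semisimple part $g_s$ satisfies $Hg_s=H$. We claim that
$E_H\neq G$. Otherwise this constructible set contains a dense open set. The
intersection $N$ of all conjugates of the stabiliser of $H$ is already the
intersection of finitely many of them. So $g_s\in N$ for a dense set of $g$, and
$G/N$ is unipotent. This gives $T\subseteq N$, a contradiction.

For each $f$, let $E_f$ be the closed set of $g$ such that $f(z\bar g)-f(z)$
does not depend on $z$. If $E_f=G$, then $f-f(\bar1)$ is a homomorphism to
$\mathbb{G}_a$ that is rational on $\Lambda$. All points of $H_f\cap\Lambda$ are
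then wall points, and by hypothesis we can ignore $f$. Apply
Lemma~\ref{lem:rotate} to the union of $G_0$, the sets $E_H$, and the remaining
sets $E_f$. This fixes $b$. Below, $v$ ranges over the prefixes of $b$. We need
$y[v]b_v^n\notin Y$ for all $v$ and all $n\in\NN$.

\emph{The sets $H_f$.} The polynomial $P(z,n)=f(z\cdot n\bar b_v)$ is
irreducible over $\QQ$, because $(z,n)\mapsto(z\cdot n\bar b_v,n)$ is a
polynomial automorphism. As $b_v\notin E_f$, it is not of the form $f(z)+cn$. We
claim that for infinitely many primes $\ell$ there is a point $z$ modulo $\ell$
such that $P(z,\cdot)$ has no root modulo $\ell$.

If $\deg_nP\geq2$, Hilbert's irreducibility theorem gives a rational $z$ for
which $P(z,\cdot)$ is irreducible of degree at least two. By Chebotarev's
theorem, such a polynomial has no root modulo infinitely many primes. Otherwise
$P=f(z)+nf_1(z)$ with $f_1$ nonconstant and coprime to $f$. Take an algebraic
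point with $f_1(z)=0\neq f(z)$, and reduce it at large primes that split
completely in its field of definition. This proves the claim.

For all large $\ell$ the group law reduces modulo $\ell$ to a finite
$\ell$-group. Moreover $\Gamma$ maps onto this group, since the group is
nilpotent and the images of the $[a_i]$ span its abelianisation. Choose distinct
large primes as in the claim, one for each pair $(f,v)$. The finite groups have
coprime orders, so $\Gamma$ maps onto their product. Hence so does some finite
set $C\subseteq\{a_1,\ldots,a_k\}^*$. Consequently, for every outcome of $w_t$
there is $w\in C$ such that $y=x[w_tw]$ satisfies
\begin{equation}\label{eq:poly}
y[v]b_v^n\notin H_f\qquad\text{for all $f$, $v$, and $n$.}
\end{equation}

\emph{Exponential components and large $n$.} Let $y=x[w_tw]$ with $w\in C$, and
put $z=y[v]$. Write $b_v=s\tau$ with $s$ semisimple, $\tau$ unipotent, and
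$s\tau=\tau s$. For each of finitely many polynomials $\psi$ defining $H$, we
can write
\[
\psi(z\tau^ns^m)=\sum_\lambda P_\lambda(z,n)\,\lambda^m .
\]
Here the $P_\lambda$ are fixed polynomials over a number field, and the
$\lambda$ are distinct products of eigenvalues of $[b]$. Since $[b]$ is
$p$-small, every ratio $\mu$ of two of them satisfies $|\mu-1|_p\le1/p$. As $p$
is odd, $\mu$ is not a nontrivial root of unity.

The matrix $z$ is a product of $O(2^t)$ matrices from a finite set, so
$P_\lambda(z,n)$ has logarithmic height $O(2^t+\log n)$. By~(S) there is a
constant $c$ with the following property for all large $t$. If $n\geq c2^t$ and
$zb_v^n\in H$, then all $P_\lambda(z,n)$ vanish, and hence
$z\tau^n\in H\cap Hs^{-1}$. As $b_v\notin E_H$, this intersection has dimension
at most $D-2$. The powers of $\tau$ lie in a group of dimension at most one. So
$z$ lies in the proper closed set
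\[
Z_{H,v}=\cl{(H\cap Hs^{-1})\langle\tau\rangle},
\]
which does not depend on $t$.

\emph{Choice of $u$.} By Lemma~\ref{lem:random} and the hypothesis on wall
points, $w_t$ is safe from $x$ with probability at least $3/4$. Consider the
following further requirements, for all $w\in C$ and $y=x[w_tw]$:
\begin{enumerate}
\item $w$ is safe from $x[w_t]$, $y\notin Z$, $y[b]y^{-1}\notin G_0$, and
$y[v]\notin Z_{H,v}$ for all $H$ and $v$;
\item $y[b]^n[v]\notin Y^\flat$ for all $v$ and all $n\le c2^t$.
\end{enumerate}
Since $[b]\notin G_0$, the first requirement says that $x[w_t]$ avoids a fixed
proper closed set. It fails with probability $O(2^{-t})$. For the second, write
\[
y[b]^n[v]=x[w_t]\bigl([w][b][w]^{-1}\bigr)^n[wv].
\]
Apply Lemma~\ref{lem:key} to the last $K_0$ exponents of $w_t$ together with
$n$. As in Lemma~\ref{lem:random}, the probability of failure is
$O(2^{-\delta t})$.

For large $t$, some outcome therefore meets all requirements. Choose $w$ as
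in~\eqref{eq:poly} and put $u=w_tw$. For $n\le c2^t$ the points $y[b]^n[v]$ avoid
$Y^\flat$ and are not wall points, so they avoid $Y$. For larger $n$ they avoid
the exponential components by the first requirement, and the others
by~\eqref{eq:poly}.
\end{proof}

\subsection{Avoiding the Walls}\label{sub:steer}
It remains to find a starting point and generators that lead away from all
walls. New letters may be needed to obtain a suitable direction, and each new
letter brings new walls. We resolve this by an induction over the orders of
growth of the functions in $V$.

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
A sequence $(x_i)$ of values of valid words is \emph{generic} if every proper
closed subset of $G$ contains only finitely many of its terms. Generic sequences
exist, because these values are dense, $G$ is irreducible, and there are
countably many closed sets. As $V$ is countable, we can always pass to a
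subsequence along which, for all $\varphi,\psi\in V$, both $\varphi(x_i)$ and
$(1+|\varphi(x_i)|)/(1+|\psi(x_i)|)$ converge in $[-\infty,\infty]$.

For a subspace $V'\subseteq V$ and $g\in\Lambda$, let $\pos_{V'}(g)$ be the point
$\varphi\mapsto\varphi(g)$ of the real vector space
$\mathrm{Hom}_\QQ(V',\mathbb{R})$. In this space we use the Euclidean topology.
Call $V'$ \emph{settled} if there are a generic sequence $(x_i)$, reals
$r_i\geq1$, and a finite $F\subseteq J$ such that
\begin{description}
\item[(a)] $\varphi(x_i)=O(r_i)$ for $\varphi\in V'$, and
$|\varphi(x_i)|/r_i\to\infty$ for $\varphi\in V\setminus V'$;
\item[(b)] $\pos_{V'}(x_i)$ stays within bounded distance of the convex cone
generated by the $\pos_{V'}(g_j)$ with $j\in F$.
\end{description}
The functions that are bounded on a generic sequence as above form a settled
subspace, with $r_i=1$. Fix a settled $V'$ of maximal dimension, together with
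its data. By Lemma~\ref{lem:full} we may enlarge $F$ so that it generates a full
subgroup $\Gamma_F$. Let $Y\supseteq\bigcup_{j\in F}Y_j$ be the zero set of a
rational polynomial that is nonzero on $G$. A valid word with value $x$ remains
valid when extended by a word over $F$ that is safe from $x$.

\emph{Choice of generators.} Choose an odd prime $p\nmid\nu$. Let $\Gamma$ be
the kernel of reduction modulo $p$ on $\Gamma_F$. It is full, and it is
generated by the values of finitely many nonempty words $c_1,\ldots,c_l$ over
$F$. To see the latter, choose words $s_h$ and $s'_h$ that reduce to $h$ and
$h^{-1}$, for each $h$ in the finite quotient. Schreier's generators are
quotients of the values of the words $s_hjs'_{hg_j}$ and $s_{hg_j}s'_{hg_j}$.

Call a wall $(\varphi,c)$ of $Y$ \emph{active} if $\varphi\in V'$ and
$\varphi(x_i)\to\pm\infty$. By~(b), some point of the cone has the eventual sign
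of $\varphi(x_i)$ for every active wall. By rational approximation, so has
$\pos_{V'}([a])$ for some nonempty word $a$ over $F$. After taking a power we
may assume $[a]\in\Gamma$. Let $a_1,\ldots,a_k$ be the words
$a,a^mc_1,\ldots,a^mc_l$, with $m$ so large that all of them have these signs.
Their values generate $\Gamma$. Let $Z$ be given by Lemma~\ref{lem:random}.

We claim that for all large $i$,
\begin{equation}\label{eq:nowall}
\begin{gathered}
\varphi(x_i[v])\neq c\text{ for every wall $(\varphi,c)$ with $\varphi\in V'$}\\
\text{and every prefix $v$ of a word in $\{a_1,\ldots,a_k\}^*$.}
\end{gathered}
\end{equation}
If $\varphi(x_i)\to+\infty$, this holds because $\varphi([v])$ is bounded below.
The case $-\infty$ is symmetric. Suppose that $\varphi(x_i)$ is bounded. Equality
would put $\varphi(x_i)$ in a bounded part of the discrete set
$c+\varphi(\Gamma_F)$. Then $x_i$ would lie in one of finitely many cosets of
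$\ker\varphi$, none of which is dense. This proves~\eqref{eq:nowall}.

\emph{We have $V'=V$.} Suppose not. Choose $\psi\notin V'$ such that
\[
V''=\{\varphi\in V:\varphi(x_i)=O(r'_i)\},\qquad
\text{where } r'_i=1+|\psi(x_i)|,
\]
has minimal dimension. Then $V''\supsetneq V'$ and $r'_i\to\infty$. By
minimality, $\liminf|\varphi(x_i)|/r'_i>0$ for every $\varphi\notin V'$. Fix a
small $\eta>0$, and for large $i$ choose $t_i$ with
$\eta r'_i/2<2^{t_i}\le\eta r'_i$. The word $w_{t_i}$ has length $O(\eta r'_i)$.
If $\eta$ is small enough, then none of its prefixes leads from $x_i$ to a wall
with $\varphi\notin V'$.

By~\eqref{eq:nowall} and Lemma~\ref{lem:random}, for large $i$ the word $w_{t_i}$
is safe from $x_i$ with probability at least $3/4$. Enumerate the proper closed
subsets of $G$. By the same lemma there are integers $m_i\to\infty$ such that
$x_i[w_{t_i}]$ avoids the first $m_i$ of them with probability at least $1/2$.
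So we can choose outcomes for which $x'_i=x_i[w_{t_i}]$ is a generic sequence.
It satisfies~(a) for $V''$ and $r'_i$.

For~(b), let $\mathcal{C}$ be the convex cone generated by all
$\pos_{V''}(g_j)$ with $j\in J$. We have
\[
\frac{\pos_{V''}(x'_i)}{r'_i}=\frac{\pos_{V''}(x_i)}{r'_i}
+\sum_{j=1}^k\mu_{ij}\,\pos_{V''}([a_j]),
\]
where the $\mu_{ij}$ lie in a fixed compact subset of $(0,\infty)$. The first
term stays in a bounded subset of $\mathcal{C}$. By fullness the vectors
$\pos_{V''}([a_j])$ span the space, so the second term stays in a compact subset
of the interior of $\mathcal{C}$. Hence so does their sum. Every interior point
of $\mathcal{C}$ is interior to the cone of finitely many generators. By
compactness, one such cone contains all the sums. Thus $V''$ is settled, contrary
to the choice of $V'$.

\emph{Conclusion.} Fix a large $i$ with $x_i\notin Z$. Since $V'=V$,
property~\eqref{eq:nowall} gives the hypothesis of Lemma~\ref{lem:escape} for
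$x_i$. Let $u'$ and $b$ be the resulting words, and let $u$ be a valid word with
value $x_i$ followed by $u'$. Then $ub^\omega$ is valid, which is Item~1. We have
$[u][b][u]^{-1}\notin G_0$, and Item~2 follows from~(Z).

Finally, $[u]\notin Z$. By~\eqref{eq:nowall} and Lemma~\ref{lem:random}, a fresh
random word $w_t$ is safe from $[u]$ with probability at least $3/4$. For any
proper closed set, the probability that $[uw_t]$ lies in it tends to zero. This
gives Item~3.
\end{proof}

\section{Conclusion}
As long as the tested counters are updated invertibly, disequality tests add
exactly the Skolem Problem to the task of computing strongest polynomial
invariants of affine programs. Our proof gives no complexity bound, and it would
be interesting to have one even for translations with polynomial tests. We also
leave open whether the result extends to tested counters that are updated by
polynomial automorphisms, given an oracle for the corresponding problem about a
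single loop.

\appendix
\section{Proof of Lemma~\ref{lem:full}}\label{apx:full}
Choose finitely many $g_j$ such that the closure of the group they generate has
maximal dimension, and let $G_1$ be its identity component. Adding finitely many
generators does not change this component. Hence $G_1$ is normal in $G$, and
every element of $\Lambda$ has finite order in the linear $\QQ$-group $G/G_1$.
Rational matrices of a given size and finite order have bounded order. So the
connected group $G/G_1$ has finite exponent and is trivial. As $V$ has finite
dimension, finitely many further generators ensure that no nonzero element of
$V$ vanishes on the subgroup.

\section{Proof of Lemma~\ref{lem:walls}}\label{apx:walls}
The points of $G/[G,G]\cong\mathbb{G}_a^m\times\mathbb{G}_m^{m'}$ whose whole
fibre lies in $Y$ form a proper closed set. Take a nonzero function
$\sum_{\chi\in E}P_\chi(\xi)\chi(\zeta)$ that vanishes on it. Here $E$ is a
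finite set of characters of the torus, and the $P_\chi$ are nonzero polynomials
in the additive coordinates. Let $z\in\Lambda$ have image $(\xi,\zeta)$, and
suppose that $zN\subseteq Y$ for a wall group $N$. The image of $N$ is the
product of a subspace $U'$ and a subtorus $T'$. There are two cases.

First suppose that the characters in $E$ have distinct restrictions to $T'$. By
linear independence of characters, each $P_\chi$ vanishes on $\xi+U'$, so $U'$
is a proper subspace. The image of $\Lambda$ in $\mathbb{G}_a^m/U'$ is dense and
has rank at most one, so this quotient is a line. Thus $\xi+U'$ is one of the
finitely many affine hyperplanes on which a fixed $P_\chi$ vanishes. Its
defining linear form has an image of rank one on $\Lambda$, and so can be scaled
to an element $\varphi\in V$. The kernel of $\varphi$ is not dense, and
$\varphi(z)$ is determined by the hyperplane.

Otherwise a nontrivial character $\chi/\chi'$ with $\chi,\chi'\in E$ is trivial
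on $N$. Its image on $\Lambda$ is infinite, finitely generated, and of rank at
most one. Dividing by torsion gives a surjection $\varphi:\Lambda\to\ZZ$ that
belongs to $V$. Its kernel is not dense, since $\chi/\chi'$ takes finitely many
values on it. Only finitely many $\varphi$ arise in this way, and it remains to
show that $\varphi(z)$ takes finitely many values for each.

Let $N_\varphi=\cl{\ker\varphi}$, a normal subgroup of $G$ with identity
component $N_\varphi^\circ$. The map $\varphi$ factors through the image of
$\Lambda$ in $G/N$, which has rank at most one. So the image of $\ker\varphi$ in
$G/N$ is torsion, hence finite. Therefore $N_\varphi^\circ\subseteq N$ and
$zN_\varphi^\circ\subseteq Y$. Choose $\gamma\in\Lambda$ with
$\varphi(\gamma)=1$. Then $zN_\varphi^\circ=\gamma^{\varphi(z)}C$ for one of the
finitely many components $C$ of $N_\varphi$.

The condition $\gamma^nC\subseteq Y$ says that finitely many LRS vanish at $n$.
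By the Skolem--Mahler--Lech theorem, it holds either for finitely many
$n\in\ZZ$ or on a whole progression $n_0+e\ZZ$ with $e\geq1$. In the second case
$Y$ contains a two-sided translate of $\langle\gamma^e\rangle N_\varphi^\circ$.
This group has finite index in $\langle\gamma\rangle N_\varphi\supseteq\Lambda$
and so is dense, which is impossible.

\section{Proof of Lemma~\ref{lem:zeros}}\label{apx:zeros}
We combine Skolem's $p$-adic interpolation, a count of residue classes as in
Oesterl\'e~\cite{Oesterle}, and the determinant method~\cite{BP,HB}. Put
$E=2KR$. Implied constants depend only on $p$, $K$, and $R$. We use two
published bounds.
\begin{itemize}
\item The multiplicities of a nonzero polynomial of degree $e$ over
$\mathbb{F}_p$ at the points of $\mathbb{F}_p^K$ sum to at most
$ep^{K-1}$~\cite{DKSS}.
\item A polynomial in $K\geq2$ variables that is irreducible over $\QQ$ and has
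degree between $2$ and $E$ has $O(L^{K-4/3})$ integer zeros in $[0,L]^K$ for
$L\geq1$, uniformly in its coefficients. For absolutely irreducible polynomials
of degree $e$, Pila~\cite{Pila} proves the bound
$O_\varepsilon(L^{K-2+1/e+\varepsilon})$. For the others, the rational zeros lie
on a variety of codimension two and bounded degree, which gives $O(L^{K-2})$.
\end{itemize}

\subparagraph*{Expansion on a residue class.}
Write $B_i=\exp(pC_i)$ with commuting matrices $C_i$ over $\ZZ_p$. For
$n_0\in\ZZ^K$ and $s\geq0$ we have, in multi-index notation,
\[
F(n_0+p^sm)=\sum_{\alpha\in\NN^K}c_\alpha\,
\frac{p^{(s+1)|\alpha|}}{\alpha!}\,m^\alpha,
\qquad c_\alpha=\lambda(B^{n_0}C^\alpha).
\]
The case $s=0$ shows that the $c_\alpha$ are not all zero. Scale them so that
their least valuation is $0$. By the Cayley--Hamilton theorem, this valuation is
attained at some $\alpha$ with all $\alpha_i<R$. So some coefficient of the
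series has valuation at most $(s+1)(KR-1)$. The valuation of $\alpha!$ is at most
$|\alpha|/2$. Hence every coefficient with $|\alpha|\geq E$ has valuation at
least $E(s+\frac12)$, which is larger by at least $s+1$.

After rescaling, the series therefore has coefficients in $\ZZ_p$. Modulo
$p^{s+1}$ it is a polynomial of degree less than $E$ with a unit coefficient.
Define the \emph{degree} of the class $n_0+p^s\ZZ^K$ to be the degree of this
polynomial modulo $p$. A class that contains a zero of $F$ has degree at least
one.

\subparagraph*{Counting classes.}
Consider the subclass $m=z+pm'$, and let $\mu$ be the multiplicity at $z$ of the
reduction modulo $p$. In the expansion in $m'$, some coefficient has valuation
$\mu$, and all coefficients of degree above $\mu$ have larger valuation. So the
subclass has degree at most $\mu$. By the bound on multiplicities and induction
on $s$, the degrees of all classes modulo $p^s$ sum to at most $Ep^{s(K-1)}$. In
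particular,
\begin{equation}\label{eq:classes}
\text{the zeros of $F$ lie in at most $Ep^{s(K-1)}$ classes modulo $p^s$.}
\end{equation}
Taking $M<p^s\le pM$ proves Item~1.

\subparagraph*{Zeros within one class.}
Item~2 is trivial for $K=1$, where hyperplanes are points, and for bounded $M$.
Let $K\geq2$ and let $M$ be large. Let $e$ be the number of monomials of degree
less than $E$. Put $\eta=1/(Ee+2)$ and $L=M^\eta$, and choose $s$ with
$M^{1-\eta}\le p^s<pM^{1-\eta}$. The points of $[0,M]^K$ in one class have the
form $n_0+p^sm$ with $m\in[0,L]^K$.

Evaluate the $e$ monomials at any $e$ such points $m$ that give zeros of $F$. The
resulting integer matrix annihilates, modulo $p^s$, a vector with a unit entry.
So its determinant is divisible by $p^s$. The determinant has absolute value at
most $e!\,L^{Ee}=e!\,M^{1-2\eta}<p^s$, and hence is zero. It follows that all
these points $m$ are zeros of one nonzero rational polynomial of degree less than
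$E$.

The nonlinear irreducible factors of this polynomial account for $O(L^{K-4/3})$
points. Consider a linear factor, and parametrise its integer zeros, if there are
any, by $\ZZ^{K-1}$. On them $F(n_0+p^sm)$ is a function in $\cF(K-1,R)$. If this
function is nonzero, apply~\eqref{eq:classes} to it with the least power of $p$
that exceeds $L$. This leaves $O(L^{K-2})$ zeros with $m\in[0,L]^K$. If the
function is zero, then $F$ vanishes on a coset of finite index in a hyperplane of
$\ZZ^K$. By Item~1 in $K-1$ variables, $F$ vanishes on that whole hyperplane.

Summing over the classes in~\eqref{eq:classes}, the number of zeros that lie on
no such hyperplane is $O(p^{s(K-1)}L^{K-4/3})=O(M^{K-1-\eta/3})$.

\end{document}
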